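\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\GW}{\mathsf{GW}}
\newcommand{\IGW}{\mathsf{IGW}}
\newcommand{\dis}{\mathsf{dis}}
\newcommand{\sg}[1]{^{\langle #1\rangle}}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\sgn}{sgn}

\title{A Classification of the Gromov--Wasserstein Problems Solved by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

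\begin{document}

\begin{abstract}
Gong, Rioux and Goldfeld showed that the univariate Gromov--Wasserstein (GW) problem with inner product cost and squared loss is solved by the monotone or the antimonotone coupling, and asked which other costs can be treated exactly. We determine every continuous symmetric cost and every continuous loss for which this conclusion holds. There are exactly two families: monotone costs with a Monge loss, and reparametrized inner products with a power Bregman loss. In particular, up to reparametrization, their problem is the only one with a reflection invariant cost and a symmetric loss that sorting solves. For power losses and costs without flat pieces we also prove a gap theorem: the number of permutations needed to cover all sorted $n$-point instances is one, two, or superpolynomial in $n$.
\end{abstract}

\maketitle

\section{Introduction}

Slicing replaces a transport problem in high dimension by many problems on the line, and it pays off when these can be solved by sorting. For the Gromov--Wasserstein (GW) problem \cite{memoli}, the validity of sorting depends on the cost used to describe the two spaces. It fails for every power of the distance \cite{bhs}. On the other hand, Gong, Rioux and Goldfeld \cite[Theorem 3.1]{grg} proved that, for all $\mu,\nu\in\cP_2(\RR)$, the inner product GW (IGW) problem
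\begin{equation}\label{eq:igw}
\IGW(\mu,\nu)^2=\inf_{\pi\in\Pi(\mu,\nu)}\iint|xx'-yy'|^2\,d\pi(x,y)\,d\pi(x',y')
\end{equation}
is solved by the monotone or the antimonotone coupling. They built a sliced distance on this result, and named the search for other exactly solvable costs as their chief open question.

\subsection{Contributions}
We settle that question for solutions of the same form, that is, by sorting. In \eqref{eq:igw}, we replace $xx'$ by an arbitrary continuous symmetric cost $c(x,x')$, and the squared difference by an arbitrary continuous loss $\ell(s,t)\ge0$ that vanishes exactly when $s=t$. No smoothness, convexity or definiteness is assumed. Theorem~\ref{thm:main} shows that one of the two sorted couplings is optimal for all marginals if and only if
\begin{itemize}
\item $c$ is monotone and $\ell$ has the Monge property; or
\item after monotone changes of variables, $c$ is the inner product and $\ell$ is the Bregman divergence of $|\cdot|^r$ for some $r>1$.
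\end{itemize}
The theorem of \cite{grg} is the member $r=2$ of the second family, with no change of variables. We thus extend its closed form as far as it can go in this setting. It follows that reflection invariance, which slicing requires, and symmetry of the loss single out IGW up to reparametrization. It also follows that the exponent $2$ in \eqref{eq:igw} cannot be replaced by any other.

One might hope to rescue the remaining costs by trying a few more matchings of the sorted points, such as all cyclic shifts. Theorem~\ref{thm:lists} shows that no list of polynomial size suffices in two broad situations: translation invariant costs with any loss, and real analytic costs with a power loss outside the two families. Finally, for the $L^p$ version of \eqref{eq:igw} with $p\geq1$, we show that sorting is always within a factor $4$ of the optimum.

\subsection{Related Literature}
The closed form for \eqref{eq:igw} goes back to Vayer \cite[Theorem 4.2.4]{vayer} when one marginal has a density, and to \cite{grg} in general. Sliced GW was introduced in \cite{sgw} for squared distances. Beinert, Heiss and Steidl \cite{bhs} then gave counterexamples to sorting for the costs $|x-x'|^\alpha$, $\alpha>0$, with squared loss. Dumont, Lacombe and Vialard \cite{dlv} found conditions on the marginals under which sorting is nevertheless optimal for squared distances, and \cite{gsgw} works around the failure with learned nonlinear slicers. General losses were introduced into GW computations in \cite{pcs}.

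Apart from \cite{grg}, the closest work is that of Wang and Zhang \cite{wz} on quadratic-form optimal transport. Their Theorem~8 gives optimality of the monotone coupling for separately submodular integrands, which covers sufficiency for our first family. Sufficiency for the second family follows by the argument of \cite{vayer,grg}; see also \cite[Proposition 7]{wz}. Related sufficient conditions are known for quadratic assignment \cite{bcrw,ls}. The substance of Theorem~\ref{thm:main} is the converse, of which we know no earlier version. Its proof starts from two existing ideas. The first is that a GW optimizer solves its own linearization (see \cite[Section 1.1.2]{dlv}). The second, seen in the example of \cite{bhs}, is to test on a heavy cluster with a few outlying points.

\section{Background and Preliminaries}

Throughout, $I\subset\RR$ is a nondegenerate interval, and half-lines of points are understood to be intersected with $I$. We write $\cP(I)$ for the Borel probability measures on $I$, $\cP_p(\RR)$ for those on $\RR$ with finite $p$-th moment, and $\Pi(\mu,\nu)$ for the set of couplings. We set $(f\otimes g)(x,y)=f(x)g(y)$ and $t\sg{\gamma}=\sgn(t)|t|^\gamma$. The \emph{sections} of a symmetric kernel $K$ are the functions $K(\cdot,y)$, and $K\nu=\int K(\cdot,y)\,d\nu(y)$. The kernel is \emph{monotone} if its sections are all nondecreasing or all nonincreasing. A function $g$ of two real variables is \emph{Monge} if
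\[
g(s,t)+g(s',t')\le g(s,t')+g(s',t)\qquad\text{for } s<s',\ t<t'.
\]

\subsection{The Univariate Gromov--Wasserstein Problem}

\begin{definition}[Costs and losses]
A \emph{cost} is a continuous, symmetric, nonconstant function $c:I^2\to\RR$. We denote its range by $T$ and its diagonal by $\bar c(x)=c(x,x)$. A \emph{loss} is a continuous function $\ell:T^2\to[0,\infty)$ such that $\ell(s,t)=0$ if and only if $s=t$. It need not be symmetric.
\end{definition}

The associated problem is
\[
\GW(\mu,\nu)=\inf_{\pi\in\Pi(\mu,\nu)}\dis(\pi),\qquad
\dis(\pi)=\iint \ell\big(c(x,x'),c(y,y')\big)\,d\pi(x,y)\,d\pi(x',y').
\]
For $x_1\le\dots\le x_n$ and $y_1\le\dots\le y_n$ in $I$, its assignment version is
\begin{equation}\label{eq:qap}
\min_{\sigma\in S_n}\ \sum_{i,j=1}^n\ell\big(c(x_i,x_j),c(y_{\sigma(i)},y_{\sigma(j)})\big).
\end{equation}
Let $N(n)$ be the least size of a subset of $S_n$ that contains a solution of every instance of \eqref{eq:qap}. By continuity, a subset that does so for instances without repeated points does so for all instances.

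\subsection{Rearrangements and Linear Transport}
With $\upsilon$ uniform on $(0,1)$, the monotone and antimonotone couplings of $\mu,\nu$ are
\[
\pi^+=(F_\mu^{-1},F_\nu^{-1})_\sharp\upsilon,\qquad \pi^-=\big(F_\mu^{-1},F_\nu^{-1}(1-\cdot)\big)_\sharp\upsilon .
\]
We use the classical rearrangement inequalities (see \cite{tchen}). The coupling $\pi^+$ minimizes $\int g\,d\pi$ if $g$ is continuous and Monge and the marginals are compactly supported, and also if $g(x,y)=|x-y|^p$ with $p\ge1$ and $\mu,\nu\in\cP_p(\RR)$. For $r>1$ and nondecreasing $f\in L^r(\mu)$, $g\in L^{r/(r-1)}(\nu)$,
\begin{equation}\label{eq:HL}
\int f\otimes g\,d\pi^-\le\int f\otimes g\,d\pi\le\int f\otimes g\,d\pi^+,\qquad \pi\in\Pi(\mu,\nu).
\end{equation}

A coupling is \emph{$C$-optimal} if it minimizes $\int C\,d\pi$ among the couplings of its marginals. A finitely supported $\pi$ is $C$-optimal if and only if $\sum_iC(x_i,y_i)\le\sum_iC(x_i,y_{i+1})$ for every cyclically indexed family of distinct points $(x_i,y_i)\in\spt\pi$ \cite[Theorem 5.10]{villani}.

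\section{Closed-Form Solutions for Univariate GW Alignment}

For $r>1$, the Bregman divergence of $|\cdot|^r$ is
\[
B_r(s,t)=|s|^r+(r-1)|t|^r-r\,s\,t\sg{r-1}.
\]
Note that $B_2(s,t)=(s-t)^2$. The following is our main result, proved in Section~\ref{sec:proofmain}.

\begin{theorem}[Classification]\label{thm:main}
For a cost $c$ and a loss $\ell$, the following are equivalent.
\begin{enumerate}[(i)]
\item $\GW(\mu,\nu)=\min\{\dis(\pi^+),\dis(\pi^-)\}$ for all compactly supported $\mu,\nu\in\cP(I)$.
\item Every instance of \eqref{eq:qap}, for every $n$, is solved by the identity or by the reversal $i\mapsto n+1-i$.
\item One of the following holds:
\begin{enumerate}
\item[\textup{(M)}] $c$ is monotone and $\ell$ is Monge;
\item[\textup{(P)}] there are $r>1$, a continuous strictly monotone $\alpha:T\to\RR$, and a continuous nondecreasing $\varphi:I\to\RR$ taking both positive and negative values, such that
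\[
\alpha\big(c(x,x')\big)=\varphi(x)\varphi(x')\qquad\text{and}\qquad \ell(s,t)=B_r\big(\alpha(s),\alpha(t)\big).
\]
\end{enumerate}
\end{enumerate}
In case \textup{(M)}, the minimum in \textup{(i)} is attained by $\pi^+$. In case \textup{(P)}, for all $\mu,\nu\in\cP(I)$ with $\varphi\in L^r(\mu)\cap L^r(\nu)$,
\begin{equation}\label{eq:formula}
\GW(\mu,\nu)=\Big(\int|\varphi|^rd\mu\Big)^2+(r-1)\Big(\int|\varphi|^rd\nu\Big)^2
-r\max_{\pi\in\{\pi^+,\pi^-\}}\Big(\int\varphi\otimes\varphi\sg{r-1}\,d\pi\Big)^2,
\end{equation}
and a coupling attaining this maximum is optimal.
\end{theorem}

We call $(c,\ell)$ \emph{sortable} if these conditions hold. Taking $I=\RR$, $\alpha=\varphi=\mathrm{id}$ and $r=2$ in \eqref{eq:formula} gives \cite[Theorem 3.1]{grg}. Examples of monotone costs are $x+x'$, $\min\{x,x'\}$, and $e^{xx'}$ on $[0,\infty)$. For the usual losses, the classification takes a simple form.

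\begin{corollary}[Power losses]\label{cor:power}
Let $\ell(s,t)=|s-t|^p$ with $p>0$. Then $(c,\ell)$ is sortable if and only if either $p\ge1$ and $c$ is monotone, or $p=2$ and $c=\tau\pm\varphi\otimes\varphi$ for a constant $\tau$ and a continuous nondecreasing $\varphi$.
\end{corollary}

\begin{example}[Inner product with $p=4$]
Take $x=(2,2,3)$ and $y=(-2,0,2)$. The identity and the reversal both have value $23985$ in \eqref{eq:qap}, whereas matching $3$ with $0$ gives $19937$.
\end{example}

A slicing direction $\theta$ and its opposite $-\theta$ define the same line, so a cost used for slicing should be invariant under reflection. This excludes the family (M).

\begin{corollary}[Uniqueness of IGW]\label{cor:unique}
Let $I=\RR$, let $c(-x,-x')=c(x,x')$, and let $\ell$ be symmetric. Then $(c,\ell)$ is sortable if and only if
\[
\ell\big(c(x,x'),c(y,y')\big)=|\varphi(x)\varphi(x')-\varphi(y)\varphi(y')|^2
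\]
for an odd, continuous, nondecreasing $\varphi$. On any interval, a cost with constant diagonal is not sortable for any loss.
\end{corollary}

The last assertion covers all continuous metrics and all translation invariant costs. Both corollaries are proved in Section~\ref{sec:proofcor}.

\section{Beyond the Two Sorted Couplings}

\subsection{Longer Lists of Permutations}
Clearly $N(n)=1$ in case (M). In case (P) we have $N(n)=2$ for $n\ge2$. Indeed, take $m<z<q$ with $\varphi(z)=0$ and $\varphi(q)=-\varphi(m)>0$, and let $x=(z,\dots,z,q)$. Then $y=x$ forces $\sigma(n)=n$, while $y=(m,z,\dots,z)$ forces $\sigma(n)=1$. We say that $N$ is \emph{superpolynomial} if $N(n)/n^k\to\infty$ for every $k$.

\begin{theorem}[One, two, or superpolynomially many]\label{thm:lists}
The function $N$ is superpolynomial in each of the following cases.
\begin{enumerate}[(i)]
\item Some section of $c$ is not monotone, and $\ell$ is any loss.
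\item $\ell(s,t)=|s-t|^p$ with $p>0$, the pair $(c,\ell)$ is not sortable, and $c$ has no flat pieces: a section that is constant on a nondegenerate interval is constant on $I$.
\end{enumerate}
\end{theorem}

Item (i) applies to every continuous metric and every translation invariant cost on $\RR$. It therefore extends the negative result of \cite{bhs} from two permutations to any list of polynomial size, and from the squared loss to any loss. The condition on $c$ in (ii) holds for real analytic costs. The proof is in Section~\ref{sec:prooflists}.

\subsection{Approximation for Other Exponents}
For the inner product on $\RR$, these results rule out an exact formula of the above kind when $p\ne2$. An approximate one survives; see Section~\ref{sec:proofapprox} for the proof.

\begin{proposition}[Approximation]\label{prop:approx}
Let $c(x,x')=xx'$ and $\ell(s,t)=|s-t|^p$ with $p\ge1$. For all $\mu,\nu\in\cP_p(\RR)$,
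\[
\GW(\mu,\nu)^{1/p}\le\min\{\dis(\pi^+),\dis(\pi^-)\}^{1/p}\le4\,\GW(\mu,\nu)^{1/p}.
\]
\end{proposition}

\section{Proofs of Main Results}

Two auxiliary lemmas, proved in Appendix~\ref{app}, are used for both theorems. For $a\in I$ and a finitely supported $\nu_0\in\cP(I)$, the \emph{linearized cost at $(a,\nu_0)$} is
\begin{equation}\label{eq:C}
C(x,y)=\int\ell\big(c(x,a),c(y,y')\big)\,d\nu_0(y').
\end{equation}

\begin{lemma}[Linearization]\label{lem:lin}
Let $F\subset I$ be a finite set containing $a$ and $\spt\nu_0$. There is $\eta>0$ such that the following holds for all $\mu,\nu\in\cP(F)$ with $\|\mu-\delta_a\|_1+\|\nu-\nu_0\|_1\le\eta$. Every minimizer of $\dis$ over $\Pi(\mu,\nu)$ is $C$-optimal. If $\mu,\nu$ are the empirical measures of an instance of \eqref{eq:qap} with $n\ge1/\eta$, then every solution of that instance induces a $C$-optimal coupling.
\end{lemma}

When $0\in I$, a \emph{saddle} is a continuous symmetric kernel $W$ such that $W(\cdot,0)=0$ and $W(\cdot,y)$ is nondecreasing for $y>0$ and nonincreasing for $y<0$. Thus $W(y,y')\ge0$ if $yy'\ge0$, $W(y,y')\le0$ if $yy'\le0$, and $|W|$ does not decrease when an argument moves away from $0$. A saddle is \emph{two-sided} if it has a nonzero section at some $y>0$ and at some $y<0$. A saddle that is not two-sided vanishes whenever $yy'\le0$.

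\begin{lemma}[Monotone sections]\label{lem:saddle}
Suppose that every section of $c$ is monotone but $c$ is not monotone. After a translation of $I$, there is a constant $\tau$ such that $c-\tau$ or $\tau-c$ is a two-sided saddle.
\end{lemma}

We may translate $I$, or replace $c$ by $\pm(c-\tau)$ and change variables in $\ell$ accordingly. Neither operation affects \eqref{eq:qap}, the conditions (M) and (P), or the form of a power loss.

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proofmain}

We first show that (iii) implies (i) and the final assertions. Under (M), the function $(x,y)\mapsto\ell(c(x,x'),c(y,y'))$ is Monge for each $(x',y')$. Write $\dis(\pi,\pi')$ for the symmetric bilinear form behind $\dis$. Then
\[
\dis(\pi,\pi)\ge\dis(\pi^+,\pi)=\dis(\pi,\pi^+)\ge\dis(\pi^+,\pi^+),
\]
in accordance with \cite[Theorem 8]{wz}. Under (P), expanding $B_r$ gives
\[
\dis(\pi)=\Big(\int|\varphi|^rd\mu\Big)^2+(r-1)\Big(\int|\varphi|^rd\nu\Big)^2-r\Big(\int\varphi\otimes\varphi\sg{r-1}d\pi\Big)^2,
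\]
where the last integral is finite by H\"older's inequality. Now \eqref{eq:formula} follows from \eqref{eq:HL}.

The implication from (i) to (ii) is immediate. \emph{For the rest of this subsection we assume} (ii), and we prove (iii).

A finitely supported coupling $\pi$ with rational weights is induced by a permutation in some instance of \eqref{eq:qap}. Hence $\dis(\pi)\ge\min\dis(\pi^\pm)$. On fixed finite supports, $\pi^\pm$ depend continuously on the marginals, so rationality can be dropped. Thus (i) holds for finitely supported marginals. Note also that (ii) is preserved by reflecting $I$ and by transposing the arguments of $\ell$.

For $s,s'\in T$, set $u_{s,s'}(t)=\ell(s',t)-\ell(s,t)$. Then $u_{s,s'}+u_{s',s''}=u_{s,s''}$, and $\ell$ is Monge if and only if $u_{s,s'}$ is nondecreasing whenever $s>s'$. For every loss,
\begin{equation}\label{eq:diag}
u_{s,s'}(s)-u_{s,s'}(s')=\ell(s,s')+\ell(s',s)>0\qquad(s\ne s').
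\end{equation}
The next lemma records what sorting implies when one marginal has two atoms.

\begin{lemma}[Endpoint principle]\label{lem:end}
Let $a,x\in I$ and $K=u_{c(x,a),\bar c(a)}\circ c$. Let $m\le M$ be points of $I$, and let $\nu_0\in\cP([m,M])$ be finitely supported. Then $D=K\nu_0$ satisfies at least one of
\begin{align}
D(y)&\le D(z)\quad\text{whenever } y\le z\text{ and } z\ge M,\tag{R}\label{R}\\
D(y)&\le D(z)\quad\text{whenever } y\ge z\text{ and } z\le m.\tag{L}\label{L}
\end{align}
If it satisfies both, then $D$ is constant outside $(m,M)$, and at most that constant inside.
\end{lemma}

\begin{proof}
We may assume $x\neq a$. With $C$ as in \eqref{eq:C}, we have $D=C(a,\cdot)-C(x,\cdot)$. Suppose that \eqref{R} fails at $(y_1,z_1)$ and \eqref{L} fails at $(y_2,z_2)$. Consider
\[
\mu=(1-2\epsilon)\delta_a+2\epsilon\delta_x,\qquad
\nu=(1-6\epsilon)\nu_0+\epsilon(\delta_{y_1}+\delta_{y_2})+2\epsilon(\delta_{z_1}+\delta_{z_2}).
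\]
One of $\pi^\pm$ matches $x$ with the top $2\epsilon$ of the mass of $\nu$. Since $\nu((z_1,\infty))\le\epsilon$, $\nu(\{z_1\})\ge2\epsilon$ and $y_1<z_1$, this coupling charges both $(x,z_1)$ and $(a,y_1)$. As $D(y_1)>D(z_1)$, it is not $C$-optimal. Likewise, the other coupling charges $(x,z_2)$ and $(a,y_2)$ and is not $C$-optimal. For small $\epsilon$, this contradicts Lemma~\ref{lem:lin}.

If both conditions hold, taking $z=M$ in \eqref{R} and $z=m$ in \eqref{L} shows that $D(m)=D(M)=\max D$. The two conditions also give $D\ge D(M)$ on $[M,\infty)$ and $D\ge D(m)$ on $(-\infty,m]$.
\end{proof}

\begin{lemma}\label{lem:sections}
Every section of $c$ is monotone.
\end{lemma}

\begin{proof}
Let $f=c(\cdot,a)$ and $D_x=u_{f(x),f(a)}\circ f$. Apply Lemma~\ref{lem:end} with $\nu_0=\delta_a$ and $m=M=a$. If $x>a$ and $f(x)\ne f(a)$, then $D_x(x)>D_x(a)$ by \eqref{eq:diag}, so \eqref{L} fails. If $f(x)=f(a)$, then $D_x=0$. Hence $D_x$ satisfies \eqref{R} for every $x\ge a$.

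Suppose that $a\le y_1<y_2<y_3$ and $f(y_1)=f(y_3)$. For $x\ge a$, the function $D_x$ is nondecreasing on $[y_1,y_3]$ and has equal values at the ends, so it is constant there. So is $D_{y_2}-D_{y_1}=u_{f(y_2),f(y_1)}\circ f$, and \eqref{eq:diag} gives $f(y_2)=f(y_1)$. Thus $f$ has connected level sets on $[a,\infty)$ and, being continuous, is monotone there. By reflection, it is monotone on $(-\infty,a]$.

If $f$ were not monotone on $I$, there would be $y<a<x$ with $f(y)=f(x)\ne f(a)$. Then $D_x(y)=D_x(x)>D_x(a)$, contrary to \eqref{R}.
\end{proof}

By Lemmas~\ref{lem:saddle} and~\ref{lem:sections}, we may assume that $c$ is either nondecreasing or a two-sided saddle. We begin with the former case.

\begin{lemma}\label{lem:M}
If all sections of $c$ are nondecreasing, then $\ell$ is Monge.
\end{lemma}

\begin{proof}
For $y\le y'$ we have $\bar c(y)\le c(y,y')\le\bar c(y')$, so $\bar c$ is nondecreasing and maps $I$ onto $T$. We claim that $u_{c(x,a),\bar c(a)}$ is nondecreasing whenever $a<x$. Applied to the cost $-c(-\,\cdot,-\,\cdot)$ and the loss $\ell(-\,\cdot,-\,\cdot)$, the claim shows that $u_{\bar c(x),c(x,a)}$ is nondecreasing as well. The sum of these two functions is $u_{\bar c(x),\bar c(a)}$, so the claim proves the lemma.

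To prove the claim, we may assume $c(x,a)>\bar c(a)$. Put $u=u_{c(x,a),\bar c(a)}$, $K=u\circ c$ and $U=u\circ\bar c$. Call $b\in I$ an \emph{R-point} if $K(\cdot,b)$ satisfies \eqref{R} with $m=M=b$, and define \emph{L-points} likewise. These form two relatively closed sets. By Lemma~\ref{lem:end} they cover $I$, and their intersection is $Z=\{b:K(\cdot,b)\text{ is constant}\}$. For $y\le y'$,
\begin{equation}\label{eq:sandwich}
\begin{aligned}
U(y)\le K(y,y')\le U(y')&\quad\text{if $y,y'$ are R-points},\\
U(y)\ge K(y,y')\ge U(y')&\quad\text{if $y,y'$ are L-points}.
\end{aligned}
\end{equation}
It thus suffices to show that every point is an R-point. By \eqref{eq:diag} we have $K(x,a)>U(a)$, so $a$ is an R-point and not an L-point.

Suppose that $b$ is not an R-point, and let $J$ be its connected component in $I\setminus Z$. By connectedness $J$ consists of L-points, so $a\notin J$ and $Z$ meets the segment between $a$ and $b$. Let $z$ be the point of $Z$ on this segment nearest to $b$. Since $K$ is symmetric, all its sections at points of $Z$ equal the same constant. Subtracting that constant from $u$, we take it to be $0$. Then
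\begin{equation}\label{eq:across}
K(y,y')=0\qquad\text{whenever } y\le z'\le y'\text{ for some } z'\in Z.
\end{equation}
Indeed, $c(y,z')\le c(y,y')\le c(y',z')$, so $c(y,y')$ lies in the range of $c(\cdot,z')$, on which $u$ vanishes.

As $b\notin Z$, we have $K(y,b)\ne0$ for some $y$, and $y\in J$ by \eqref{eq:across}. By \eqref{eq:sandwich}, $U(b')\ne0$ for some $b'\in\{y,b\}$. The point $z$ lies strictly between $a$ and $b'$, and $U$ is nonincreasing on $J\cup\{z\}$ with $U(z)=0$. There are two cases.

If $a<z<b'$, then $U(b')<0$. Also $U(a)<K(x,a)\le K(\max\{x,z\},a)=0$, since $a$ is an R-point. For $\nu_0=\frac12(\delta_a+\delta_{b'})$, \eqref{eq:across} shows that $D=K\nu_0$ is negative at $a$ and $b'$ and vanishes at $z$. Both \eqref{R} and \eqref{L} fail for $[m,M]=[a,b']$.

If $b'<z<a$, then $U(b')>0$ and $K(x,a)>U(a)\ge K(z,a)=0$. For $\nu_0=\lambda\delta_{b'}+(1-\lambda)\delta_a$,
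\[
D(b')=\lambda U(b'),\qquad D(a)=(1-\lambda)U(a),\qquad D(x)=(1-\lambda)K(x,a).
\]
Choose $\lambda\in(0,1)$ so that $D(a)<D(b')<D(x)$. Both \eqref{R} and \eqref{L} fail for $[m,M]=[b',a]$.

Each case contradicts Lemma~\ref{lem:end}.
\end{proof}

For saddles, the endpoint principle is rigid. As $\nu_0$ moves from one side of the origin to the other, \eqref{R} and \eqref{L} must hold together at some moment, and this forces rank one.

\begin{lemma}[Rank one]\label{lem:rank}
Let $W$ be a two-sided saddle. Suppose that, for all $m<0<q$ and $\nu_0\in\cP(\{m,q\})$, the function $-W\nu_0$ satisfies \eqref{R} or \eqref{L} with $M=q$. Then $W=\psi\otimes\psi$, where $\psi(y)=\sgn(y)\sqrt{W(y,y)}$ is continuous, nondecreasing, and takes both signs.
\end{lemma}

\begin{proof}
The points at which $W$ has a nonzero section form two nonempty sets $I_-=I\cap(-\infty,m_0)$ and $I_+=I\cap(q_0,\infty)$, with $m_0\le0\le q_0$. Fix $m\in I_-$ and $q\in I_+$, and let
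\[
D_\lambda=-(1-\lambda)W(\cdot,m)-\lambda W(\cdot,q),\qquad\lambda\in[0,1].
\]
Here $D_0$ is nondecreasing and satisfies \eqref{R}, while $D_1$ is nonincreasing and satisfies \eqref{L}. Both conditions are closed in $\lambda$, so both hold for some $\lambda$. This $\lambda$ lies in $(0,1)$, since a monotone function satisfying both is constant. By the last part of Lemma~\ref{lem:end} and $D_\lambda(0)=0$, there is $\kappa(m,q)>0$ such that
\begin{equation}\label{eq:tie}
W(\cdot,q)+\kappa(m,q)W(\cdot,m)\ \text{ equals a nonpositive constant outside }(m,q).
\end{equation}

It follows that
\[
\kappa(m,q)=-\frac{W(y_+,q)-W(y_-,q)}{W(y_+,m)-W(y_-,m)}
\]
for all $y_-\le m$ and $y_+\ge q$ far enough out that the denominator is nonzero. One choice of $y_\pm$ serves any finite number of pairs, so $\kappa(m,q)\kappa(m',q')=\kappa(m,q')\kappa(m',q)$. Hence $\kappa(m,q)=-\chi(q)/\chi(m)$ for a function $\chi$ that is positive on $I_+$ and negative on $I_-$. Set $\chi=0$ on $[m_0,q_0]$.

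For $y\in I_-\cup I_+$, let $g_y=W(\cdot,y)/\chi(y)$. By \eqref{eq:tie}, $g_q-g_m$ equals a constant $e(m,q)\le0$ outside $(m,q)$. Since $g_m(m)\le0$,
\[
0\ge e(m,q)=g_q(m)-g_m(m)\ge g_q(m)\longrightarrow g_q(m_0)=0\qquad\text{as } m\uparrow m_0.
\]
Therefore
\begin{equation}\label{eq:limit}
\lim_{m\uparrow m_0}g_m(y)=g_q(y)\qquad\text{for } q\in I_+\text{ and } y\in I_-\cup[q,\infty).
\end{equation}
In particular, the restriction of $g_q$ to $I_-$ does not depend on $q$. By the reflected argument, the restriction of $g_m$ to $I_+$ does not depend on $m$. So
\[
\frac{W(m,q)}{\chi(m)\chi(q)}=\frac{g_q(m)}{\chi(m)}=\frac{g_m(q)}{\chi(q)}
\]
is a constant $\gamma$. Then $g_m=\gamma\chi$ on $I_+$, and \eqref{eq:limit} gives $g_q=\gamma\chi$ on $[q,\infty)$. By symmetry of $W$, we get $W=\gamma\,\chi\otimes\chi$ on $I_+^2$. The same holds on $I_-^2$ by the reflected argument, and hence everywhere. Since $W$ is nonzero and has a nonnegative diagonal, $\gamma>0$. Finally, $\psi=\sqrt\gamma\,\chi$ is a positive multiple of $W(\cdot,q)$, so it is continuous and nondecreasing.
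\end{proof}

The next lemma completes the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:P}
If $c$ is a two-sided saddle, then \textup{(P)} holds.
\end{lemma}

\begin{proof}
\emph{Step 1: $\ell$ is Monge.} For $m<0<q$, the range of $c$ on $[m,q]^2$ is $[c(m,q),\max\{\bar c(m),\bar c(q)\}]$. Given finitely many values in $T$, we may therefore assume, after reflecting $I$ if necessary, that they all lie in $f((-\infty,a])$, where $a>0$ and $f=c(\cdot,a)$. If the Monge inequality fails, it thus fails for the values $f(x_1)<f(x_2)$ and $f(y_1)<f(y_2)$, with $x_1<x_2\le a$ and $y_1<y_2\le a$. Put $z=\min\{x_1,y_1\}$, so that $f(z)<f(a)$, and let
\[
\mu=(1-3\epsilon)\delta_a+\epsilon(\delta_z+\delta_{x_1}+\delta_{x_2}),\qquad
\nu=(1-3\epsilon)\delta_a+\epsilon(\delta_z+\delta_{y_1}+\delta_{y_2}).
\]
The linearized cost at $(a,\delta_a)$ is $C(x,y)=\ell(f(x),f(y))$. For small $\epsilon$, the coupling $\pi^+$ charges $(x_1,y_1)$ and $(x_2,y_2)$, and $\pi^-$ charges $(z,a)$ and $(a,z)$. Neither is $C$-optimal, contradicting Lemma~\ref{lem:lin}.

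\emph{Step 2: a family of rank one kernels.} Define
\[
H(s,t)=\ell(s,0)+\ell(0,t)-\ell(s,t),\qquad w_{s,s'}=H(s,\cdot)-H(s',\cdot)=u_{s,s'}-u_{s,s'}(0).
\]
For $s>s'$, the function $w_{s,s'}$ is nondecreasing and vanishes at $0$, so $w_{s,s'}\circ c$ is a saddle. Moreover,
\begin{equation}\label{eq:strict}
w_{s,s'}(t)>w_{s,s'}(t')\qquad\text{if } [t',t]\cap[s',s]\text{ has positive length}.
\end{equation}
Indeed, if this intersection is $[v',v]$, write $w_{s,s'}=w_{s,v}+w_{v,v'}+w_{v',s'}$ and apply \eqref{eq:diag} to the middle term.

Call $(s,s')$ \emph{adjacent} if $s=\bar c(a)$ and $s'=c(x,a)<s$ for some $a,x$. The kernel of Lemma~\ref{lem:end} is then $-w_{s,s'}\circ c$ up to an additive constant. By Lemma~\ref{lem:rank},
\begin{equation}\label{eq:adj}
\begin{gathered}
\text{if $(s,s')$ is adjacent and $w_{s,s'}\circ c$ is two-sided, then}\\
w_{s,s'}\circ c=\psi\otimes\psi,\quad\text{where }\psi(y)=\sgn(y)\sqrt{w_{s,s'}(\bar c(y))}\text{ takes both signs.}
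\end{gathered}
\end{equation}
Every nonnegative value of $c$ is attained on the diagonal, and every section vanishes at $0$. So all pairs $0\le s'<s$ in $T$ are adjacent. If $s'=c(m,q)<0$ with $m<0<q$, then $(\bar c(a),s')$ is adjacent for every $a\ge q$, because $c(m,a)\le s'<c(0,a)$.

The diagonal $\bar c$ takes positive values on both sides of $0$. If $c\ge0$, this follows from two-sidedness of $c$. Otherwise, take an adjacent pair with $s'<0\le s$. By \eqref{eq:strict}, $w_{s,s'}(s')<0$, so $w_{s,s'}\circ c$ is two-sided, and \eqref{eq:adj} gives the assertion. We may thus fix $m<0<q$ with $\bar c(m)=\bar c(q)=t_0>0$.

\emph{Step 3: $H$ is a product.} For $s>0$ we have $w_{s,0}(t_0)>0$ by \eqref{eq:strict}. Hence $w_{s,0}\circ c$ is two-sided and equals $\psi_s\otimes\psi_s$, where $\psi_s(q)=-\psi_s(m)>0$. Let $0<s'<s$, and consider
\[
w_{s,s'}\circ c=\psi_s\otimes\psi_s-\psi_{s'}\otimes\psi_{s'}.
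\]
If this saddle is two-sided, it has rank one by \eqref{eq:adj}, so $\psi_s$ and $\psi_{s'}$ are proportional. If not, it vanishes when its arguments have opposite signs. Evaluating at $(m,q)$ then shows that $\psi_s$ and $\psi_{s'}$ agree at $m$ and $q$. Evaluating at $(y,q)$ for $y\le0$ and at $(m,y)$ for $y\ge0$ gives $\psi_s=\psi_{s'}$. In both cases $H(s,\cdot)=w_{s,0}$ and $H(s',\cdot)$ are proportional. Setting
\[
\alpha=H(\cdot,t_0)/H(t_0,t_0),\qquad\beta=H(t_0,\cdot),\qquad\psi=\psi_{t_0},
\]
we obtain $\beta\circ c=\psi\otimes\psi$ and $H(s,t)=\alpha(s)\beta(t)$ for $s\ge0$, $t\in T$. The same argument for the transposed loss gives $H(s,t)=\alpha(s)\beta(t)$ for $s\in T$, $t\ge0$. It also gives $\alpha\circ c=\varphi\otimes\varphi$, with $\varphi$ continuous, nondecreasing, and taking both signs.

Now let $s'<0$, and choose $s>0$ with $(s,s')$ adjacent. Put $\lambda=\alpha(s)-\alpha(s')>0$. We know that $w_{s,s'}=\lambda\beta$ on $T\cap[0,\infty)$. In particular $w_{s,s'}(t_0)>0$, so \eqref{eq:adj} applies, and its factor is $\sqrt\lambda\,\psi$. Thus $w_{s,s'}=\lambda\beta$ on all of $T$. This proves that $H=\alpha\otimes\beta$ on $T^2$.

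\emph{Step 4: the loss is $B_r$.} By \eqref{eq:diag}, $(\alpha(s)-\alpha(s'))(\beta(s)-\beta(s'))>0$ for $s\ne s'$. So the nondecreasing functions $\alpha$ and $\beta$ are strictly increasing. The function $\Phi=\beta\circ\alpha^{-1}$ is continuous and strictly increasing, with $\Phi(0)=0$ and $\Phi\circ(\varphi\otimes\varphi)=\psi\otimes\psi$. Therefore
\begin{equation}\label{eq:jensen}
\Phi(vv')^2=\Phi(v^2)\,\Phi(v'^2),\qquad v,v'\in\varphi(I).
\end{equation}
The interval $\varphi(I)$ contains $0$, so any two positive elements of $\alpha(T)$ have square roots of a common sign in $\varphi(I)$. By \eqref{eq:jensen}, the continuous function $\rho\mapsto\log\Phi(e^\rho)$ preserves midpoints, and so it is affine. Thus $\Phi(\xi)=\kappa\xi^{r-1}$ for $\xi>0$, with $\kappa>0$ and $r>1$. Using \eqref{eq:jensen} with $vv'<0$, we get $\Phi(\xi)=\kappa\xi\sg{r-1}$ on all of $\alpha(T)$.

Let $A(\xi)=\ell(\alpha^{-1}(\xi),0)$, and write $\xi=\alpha(s)$, $\zeta=\alpha(t)$. From $H=\alpha\otimes\beta$ and $\ell(t,t)=0$,
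\[
0\le\ell(s,t)=A(\xi)-A(\zeta)-(\xi-\zeta)\Phi(\zeta).
\]
Exchanging $s$ and $t$ shows that each difference quotient of $A$ lies between $\Phi(\zeta)$ and $\Phi(\xi)$. Hence $A'=\Phi$ and $\ell(s,t)=\frac\kappa rB_r(\alpha(s),\alpha(t))$. Since $B_r$ is homogeneous, the factor $\kappa/r$ can be absorbed by rescaling $\alpha$ and $\varphi$.
\end{proof}

\subsection{Proof of Corollaries~\ref{cor:power} and~\ref{cor:unique}}\label{sec:proofcor}

In case (P), symmetry of $\ell$ forces $r=2$, because $B_r(0,\xi)=(r-1)B_r(\xi,0)$.

\begin{proof}[Proof of Corollary~\ref{cor:power}]
The loss $|s-t|^p$ is Monge on $T^2$ exactly when $p\ge1$; for $p<1$ the inequality fails with $s<s'=t<t'$. In case (P) we have $|\alpha(s)-\alpha(t)|=|s-t|^{p/2}$. The left side is additive over consecutive intervals, so $p=2$ and $\alpha(s)=\pm(s-\tau)$. Conversely, with the squared loss, $\tau\pm\varphi\otimes\varphi$ satisfies (P) if $\varphi$ takes both signs, and (M) otherwise.
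\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unique}]
In case (M), $\bar c$ is monotone with range $T$. In case (P), $\alpha\circ\bar c=\varphi^2$. So $\bar c$ is nonconstant in both cases, which proves the last assertion. If $c$ is reflection invariant, then $\bar c$ is even, which excludes (M). In case (P), invariance gives $\varphi(-\,\cdot)=\pm\varphi$, and the sign is negative since $\varphi$ is monotone and nonconstant. Together with $r=2$, this is the stated form. Conversely, that form is sortable by expanding the square and applying \eqref{eq:HL}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lists}}\label{sec:prooflists}

A \emph{$k$-zigzag} consists of points $a,\theta\in I$, a finitely supported $\nu_0\in\cP(I)$, and pairs $(x_i,y_i)_{i=1}^{2k}$ in $I^2$ with the following properties.
\begin{itemize}
\item The $x_i$ form a strictly monotone sequence lying strictly on one side of $a$.
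\item We have $y_i<\theta$ for odd $i$, and $y_i>\theta$ for even $i$.
\item With $C$ as in \eqref{eq:C}, every probability measure on $\Gamma=\{(x_i,y_i)\}_{i=1}^{2k}\cup(\{a\}\times\spt\nu_0)$ is the unique $C$-optimal coupling of its marginals.
\end{itemize}

\begin{lemma}\label{lem:zigzag}
If a $k$-zigzag exists for every $k$, then $N$ is superpolynomial.
\end{lemma}

\begin{proof}
Fix a $k$-zigzag and a small $\epsilon>0$, and let $b=\lfloor\epsilon n\rfloor$. Fix $n-2b$ points of $\spt\nu_0$, with repetitions, whose empirical measure is within $O(1/n)$ of $\nu_0$. Take positive integers $n_1,\dots,n_{2k}$ whose odd-indexed and even-indexed terms each sum to $b$. They define an instance of \eqref{eq:qap}. Its first list has $n_i$ copies of each $x_i$ and $n-2b$ copies of $a$. Its second list has $n_i$ copies of each $y_i$ and the $n-2b$ fixed points.

For small $\epsilon$ and large $n$, Lemma~\ref{lem:lin} shows that every solution $\sigma$ matches the copies of $x_i$ with copies of $y_i$. The number $h$ of entries below $\theta$ in the second list is the same in all these instances. So are the $2b$ positions $j$ of the entries different from $a$ in the first sorted list. Along these positions, the word $(\mathbf 1\{\sigma(j)\le h\})_j$ has run lengths $n_1,\dots,n_{2k}$, read in a fixed direction. Thus no permutation solves two of the instances, and $N(n)\ge\binom{b-1}{k-1}^2$. This is of order $n^{2k-2}$, and $k$ is arbitrary.
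\end{proof}

It remains to construct zigzags. Fix $k$.

\textbf{Item (i).} Suppose that $f=c(\cdot,a)$ is not monotone. Then there are $y<\theta<y'$ with $f(\theta)$ strictly above, or strictly below, both $f(y)$ and $f(y')$. So there is an interval of values that $f$ attains on both sides of $\theta$. Choose $v_1<\dots<v_{2k}$ in it, all different from $f(a)$. Choose $y_i$ on alternating sides of $\theta$ with $f(y_i)=v_i$. One of the two open sides of $\theta$ does not contain $a$. On that side, the intermediate value theorem gives a strictly monotone sequence $x_i$ with $f(x_i)=v_i$.

With $\nu_0=\delta_a$, the cost $C(x,y)=\ell(f(x),f(y))$ is nonnegative, and on the chosen points it vanishes exactly on $\Gamma$. A measure on $\Gamma$ is determined by its second marginal, so we have a $k$-zigzag.

\textbf{Item (ii).} By Item (i) and the absence of flat pieces, we may assume that every section is constant or strictly monotone.

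\emph{The case $p<1$.} Take $a$ such that $f=c(\cdot,a)$ is strictly monotone, and let $\nu_0=\delta_a$. Choose $x_1<\dots<x_{2k}<\theta<y_*$ on one side of $a$. Put $y_i=x_i$ for odd $i$ and $y_i=y_*$ for even $i$. By strict subadditivity, $C(x,y)=|f(x)-f(y)|^p$ satisfies
\[
C(x,y)\ge C(x,y_*)-C(y,y_*),
\]
with equality exactly when $y\in\{x,y_*\}$. The integral of the right side depends only on the marginals. So a measure on $\Gamma$ is $C$-optimal, and every $C$-optimal coupling of its marginals matches each atom $y\ne y_*$ of the second marginal with $x=y$. This determines the coupling.

For $p\ge1$, the cost is not monotone, since $(c,\ell)$ is not sortable. By Lemma~\ref{lem:saddle}, we may take it to be a two-sided saddle. One of its sections is strictly monotone and so vanishes only at $0$. By symmetry, all sections at nonzero points are then nonconstant, and hence strictly monotone.

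\emph{The case $p=1$.} Choose $m<0<a$ with $\bar c(m)=\bar c(a)$. Let $\nu_0=\frac12(\delta_m+\delta_a)$, $f=c(\cdot,a)$, and
\[
G_+=\max\{c(\cdot,m),c(\cdot,a)\}\ge0,\qquad G_-=\min\{c(\cdot,m),c(\cdot,a)\}\le0 .
\]
Then $G_+(0)=0$ and $G_+(m)=G_+(a)=f(a)$. For $x\ge0$,
\[
2C(x,y)=|f(x)-G_+(y)|+f(x)-G_-(y).
\]
Take $\theta=0<x_1<\dots<x_{2k}<a$, and $y_i$ of sign $(-1)^i$ with $G_+(y_i)=f(x_i)$. The terms $f(x)-G_-(y)$ do not affect optimality, and on the chosen points the first term vanishes exactly on $\Gamma$. As in Item (i), this is a $k$-zigzag.

\emph{The case $p>1$.} Let $a>0$ be an interior point of $I$, and put $f=c(\cdot,a)$ and $s=\bar c(a)$. As $a$ varies, $s$ ranges over an interval $(0,s_*)$. The kernel
\[
W_s=(c-s)\sg{p-1}+s^{p-1}
\]
is a saddle whose sections at nonzero points are strictly monotone. For $m<0<q$, there is thus a measure $\nu_0$ with support $\{m,q\}$ such that $D=W_s\nu_0$ satisfies $D(m)=D(q)$.

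Suppose first that, for some such $a,m,q$, there is $\theta\in(m,q)$ with $D(\theta)\ne D(q)$. Let $\varsigma=\sgn(D(\theta)-D(q))$. Choose $y_i\in(m,q)$ on alternating sides of $\theta$ with
\[
\varsigma D(q)<\varsigma D(y_1)<\dots<\varsigma D(y_{2k}).
\]
For small $h>0$, define $x_0=a,x_1,\dots,x_{2k}$ by $f(x_i)=s+\varsigma ih$. Then
\[
C(x_i,y)=C(a,y)-p\,\varsigma ih\big(D(y)-s^{p-1}\big)+o(h).
\]
Put $j(m)=j(q)=0$ and $j(y_i)=i$. For small $h$, the expansion shows that a $C$-optimal coupling cannot charge both $(x_i,y)$ and $(x_{i'},y')$ if $i<i'$ and $j(y)>j(y')$. So it couples the indices $i$ and $j$ monotonically. If its marginals are those of a measure on $\Gamma$, the two indices have the same law and are therefore equal almost surely. The coupling is then that measure on $\Gamma$, and we have a $k$-zigzag.

Otherwise, $D=D(0)=0$ on $[m,q]$ for all $a,m,q$. We show that this is impossible. The equations $D(m)=D(q)=0$ give $W_s(m,q)=\psi_s(m)\psi_s(q)$, where $\psi_s(y)=\sgn(y)\sqrt{W_s(y,y)}$. The identity $D=0$ then reads
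\[
\psi_s(m)W_s(\cdot,q)=\psi_s(q)W_s(\cdot,m)\quad\text{on }[m,q],
\]
and it follows that $W_s=\psi_s\otimes\psi_s$ everywhere. If $p=2$, then $W_s=c$ and the pair is sortable by Corollary~\ref{cor:power}, a contradiction. If $p\ne2$, fix $m<0<q$ with $\bar c(m)=\bar c(q)=t<s_*$, and put $t'=-c(m,q)>0$. For $s\in(t,s_*)$, the identity $W_s(q,q)=-W_s(m,q)$ becomes
\[
(1-tz)^{p-1}+(1+t'z)^{p-1}=2,\qquad z=1/s.
\]
By analyticity this holds on $(-1/t',1/t)$. Differentiating twice at $z=0$ gives $(p-1)(p-2)(t^2+t'^2)=0$, again a contradiction. \qed

\subsection{Proof of Proposition~\ref{prop:approx}}\label{sec:proofapprox}

The argument is an $L^p$ form of a comparison familiar from phase retrieval, between $\|X\otimes X-Y\otimes Y\|$ and $\min_\pm\|X\pm Y\|$. Let $(X,Y)$ and $(X',Y')$ be independent with law $\pi\in\Pi(\mu,\nu)$, and put $\Delta=\|XX'-YY'\|_p$. By symmetry and scaling, we may assume that $\|X\|_p=1\ge\|Y\|_p$. The variable $Z=X\sg{p-1}$ has norm $1$ in the dual space and satisfies $\EE[XZ]=1$. Let $t=\EE[YZ]\in[-1,1]$.

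Integrating $XX'-YY'$ against $Z'=(X')\sg{p-1}$ in the primed variables, and applying H\"older's inequality, gives $\|X-tY\|_p\le\Delta$. Integrating once more against $Z$ gives $1-t^2\le\Delta$. If $\varsigma\in\{\pm1\}$ satisfies $\varsigma t=|t|$, then
\[
\|X-\varsigma Y\|_p\le\Delta+1-|t|\le2\Delta .
\]
The coupling $\pi^\varsigma$ minimizes the left side, so the same bound holds under $\pi^\varsigma$. Since
\[
xx'-yy'=(x-\varsigma y)x'+\varsigma y(x'-\varsigma y'),
\]
independence yields $\dis(\pi^\varsigma)^{1/p}\le4\Delta$. Taking the infimum over $\pi$ proves the upper bound. The lower bound is trivial. \qed

\section{Conclusion and Future Directions}

We have found all continuous symmetric costs and continuous losses for which the univariate GW problem is solved by the two sorted couplings. Under the symmetries natural for a sliced distance, only reparametrizations of IGW remain. For translation invariant costs, and for analytic costs with a power loss, polynomially many additional permutations do not help.

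Theorem~\ref{thm:lists} concerns lists fixed in advance. It is not a hardness result, and it places no restriction on algorithms that adapt to the data. We do not know whether its gap persists for all continuous costs and losses. Our classification also assumes that both marginals carry the same symmetric cost. It would be interesting to extend it to two different costs, and to the asymmetric costs that describe directed networks.

\begin{thebibliography}{99}

\bibitem{bhs} R.~Beinert, C.~Heiss, and G.~Steidl, \emph{On assignment problems related to Gromov--Wasserstein distances on the real line}, SIAM J. Imaging Sci. \textbf{16} (2023); arXiv:2205.09006.

\bibitem{bcrw} R.~E. Burkard, E.~\c{C}ela, G.~Rote, and G.~J. Woeginger, \emph{The quadratic assignment problem with a monotone anti-Monge and a symmetric Toeplitz matrix: easy and hard cases}, Math. Program. \textbf{82} (1998), 125--158.

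\bibitem{dlv} T.~Dumont, T.~Lacombe, and F.-X. Vialard, \emph{On the existence of Monge maps for the Gromov--Wasserstein problem}, Found. Comput. Math.; arXiv:2210.11945.

\bibitem{grg} X.~Gong, G.~Rioux, and Z.~Goldfeld, \emph{Sliced inner product Gromov--Wasserstein distances}, arXiv:2605.08546 (2026).

\bibitem{ls} M.~Laurent and M.~Seminaroti, \emph{The quadratic assignment problem is easy for Robinsonian matrices with Toeplitz structure}, Oper. Res. Lett. \textbf{43} (2015); arXiv:1407.2801.

\bibitem{memoli} F.~M\'emoli, \emph{Gromov--Wasserstein distances and the metric approach to object matching}, Found. Comput. Math. \textbf{11} (2011), 417--487.

\bibitem{pcs} G.~Peyr\'e, M.~Cuturi, and J.~Solomon, \emph{Gromov--Wasserstein averaging of kernel and distance matrices}, International Conference on Machine Learning, 2016, 2664--2672.

\bibitem{gsgw} A.~Shahbazi, X.~Liu, P.~He, and S.~Kolouri, \emph{Min generalized sliced Gromov--Wasserstein: a scalable path to Gromov--Wasserstein}, arXiv:2605.13753 (2026).

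\bibitem{tchen} A.~H. Tchen, \emph{Inequalities for distributions with given marginals}, Ann. Probab. \textbf{8} (1980), 814--827.

\bibitem{vayer} T.~Vayer, \emph{A contribution to optimal transport on incomparable spaces}, Ph.D. thesis, 2020; arXiv:2011.04447.

\bibitem{sgw} T.~Vayer, R.~Flamary, R.~Tavenard, L.~Chapel, and N.~Courty, \emph{Sliced Gromov--Wasserstein}, Advances in Neural Information Processing Systems \textbf{32} (2019).

\bibitem{villani} C.~Villani, \emph{Optimal transport: old and new}, Springer, 2009.

\bibitem{wz} R.~Wang and Z.~Zhang, \emph{Quadratic-form optimal transport}, arXiv:2501.04658.

\end{thebibliography}

\appendix

\section{Proofs of Auxiliary Results}\label{app}

\subsection{Proof of Lemma~\ref{lem:lin}}
To a cyclically indexed family of distinct points $(x_i,y_i)\in F^2$, associate the signed measure
\[
\xi=\sum_i\big(\delta_{(x_i,y_{i+1})}-\delta_{(x_i,y_i)}\big).
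\]
There are finitely many such $\xi$, so there is $\gamma>0$ such that $\int C\,d\xi<0$ implies $\int C\,d\xi\le-\gamma$. For $\pi\in\Pi(\mu,\nu)$, put
\[
C_\pi(x,y)=\int\ell\big(c(x,x'),c(y,y')\big)\,d\pi(x',y').
\]
If $\Lambda$ is the maximum of the integrand over $F^4$, then $|C_\pi-C|\le\Lambda\eta$ on $F^2$.

Suppose that $\pi$ is not $C$-optimal. Then some family in $\spt\pi$ has $\int C\,d\xi\le-\gamma$, and $\pi+t\xi\in\Pi(\mu,\nu)$ for small $t>0$. Choose $\eta$ so small that $\Lambda\eta\|\xi\|_1\le\gamma/2$ for all the measures $\xi$ above. By symmetry of $c$,
\[
\dis(\pi+t\xi)-\dis(\pi)\le2t\int C_\pi\,d\xi+t^2\Lambda\|\xi\|_1^2\le-t\gamma+4t^2\Lambda|F|^4 .
\]
After decreasing $\eta$ again, the right side is negative for $0<t\le\eta$. This proves the first assertion. If $\pi$ is induced by a permutation of $n\ge1/\eta$ points, then so is $\pi+\xi/n$, which proves the second. \qed

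\subsection{Proof of Lemma~\ref{lem:saddle}}
The points with a nondecreasing section and the points with a nonincreasing section form two relatively closed sets that cover $I$. Neither is all of $I$, so both are nonempty, and they meet by connectedness. After a translation they meet at $0$, where the section is a constant $\tau$. Subtract $\tau$ from $c$. By symmetry, every section now vanishes at $0$. Since sections are monotone, a nonzero value $c(x,y)$ keeps its sign as $y$ moves away from $0$.

Suppose that $y,y'>0$ have nonconstant sections, the first nondecreasing and the second nonincreasing. Then $x\,c(x,y)>0>x'c(x',y')$ for some $x,x'$. These inequalities persist when $y$ and $y'$ are both replaced by $\max\{y,y'\}$. This is impossible for a single monotone section vanishing at $0$. So all sections at positive points have a common direction, and the same holds at negative points. As $c$ is not monotone, each side has a nonconstant section and the two directions are opposite. Thus $c$ or $-c$ is a two-sided saddle. \qed

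\end{document}
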